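# Probabilistic Symmetry Breaking with Quantiles: A Short Proof of the Representation Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

An equivariant function preserves every symmetry of its input, whereas a sample from an equivariant conditional distribution need not. Lawrence, Portilheiro, Zhang and Kaba (2025) proved that such a sample is almost surely an equivariant function of the input, a random group element, and independent uniform noise. Their proof combines a conditional independence criterion, obtained through maximal invariants, with conditional noise outsourcing. We give a direct proof that needs neither. The output is encoded, relative to the group element, as a real random variable without atoms. Its quantile function gives the equivariant function, and its percentile is the noise. The argument proves the full almost sure statement for every inversion kernel, and applies unchanged to any equivariant kernel into any measurable group.

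## 1 Introduction

Symmetric systems often have asymmetric outcomes. A magnet in zero field has no preferred direction, yet it settles either up or down. An equivariant function cannot predict this, since its output is fixed by every transformation that fixes its input (Smidt et al., 2021). An equivariant *distribution* can, by giving each direction probability one half.

The main theorem of Lawrence et al. (2025, Theorem 3.4) connects the two kinds of model. It says that $\mathbb P(Y|X)$ is equivariant exactly when $Y=f(X,\tilde g,\epsilon)$ almost surely, where $f$ is equivariant, $\tilde g$ is a random pose of $X$, and $\epsilon$ is independent noise. The hard direction must produce both a function that is equivariant everywhere and a noise variable that recovers the given $Y$. The existing proof obtains them by passing to orbit representatives and invoking two general theorems. *Can the function and the noise be written down directly instead?*

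**Contributions.** We give formulas for $f$ and $\epsilon$ (Section 4) and verify them from first principles (Appendix A.1). The construction uses a Borel embedding into $\mathbb R$, Fubini's theorem, and the probability integral transform, whose short proof is included. It involves no orbits, stabilizers or topology on the group. The randomized canonicalization theorem, an intermediate step of the original proof, becomes a corollary (Section 3).

## 2 Background

**Preliminaries.** Let $G$ be a measurable group acting on a measurable space $\mathcal X$ and on a standard Borel space $\mathcal Y$, with $(g,y)\mapsto gy$ jointly measurable. The group acts on itself by left multiplication. We write $G_x$ for the stabilizer of $x$, $g\cdot\mu$ for the image of a measure $\mu$ under $g$, and $\mathrm{Leb}$ for the uniform distribution on $(0,1)$. All kernels are probability kernels. A kernel $K$ from $\mathcal X$ to $\mathcal Y$ or to $G$ is *equivariant* if

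$$K_{hx}=h\cdot K_x\qquad\text{for all }h\in G,\ x\in\mathcal X.$$

For random variables $X\in\mathcal X$ and $Y\in\mathcal Y$, we call $\mathbb P(Y|X)$ equivariant if it has a version that is an equivariant kernel. The law $P_X$ of $X$ is arbitrary. As usual in noise outsourcing, auxiliary random variables may be defined on an extension of the probability space.

**Proper actions.** Lawrence et al. work in the more special setting of Chiu and Bloem-Reddy (2023). There $G$ is locally compact, second countable and Hausdorff, both spaces are standard Borel, and the actions are continuous and proper. Properness on $\mathcal X$ means that some Borel function $w>0$ satisfies $\int_G w(gx)\,\lambda(dg)<\infty$ for all $x$, where $\lambda$ is left Haar measure. We use this setting whenever we speak of inversion kernels.

**Quantiles.** The quantile function of a distribution function $F$ on $\mathbb R$ is $q(u)=\min\{t:F(t)\ge u\}$, for $u\in(0,1)$. Since $F$ is nondecreasing and right-continuous,

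$$q(u)\le t\iff u\le F(t).\tag{1}$$

## 3 Representing equivariant distributions

We first recall the objects that appear in the theorem.

**Definition 3.1 (Canonicalization).** A map $\tau:\mathcal X\to G$ is a *canonicalization function* if $\gamma(x)=\tau(x)^{-1}x$ is constant on each orbit.

**Definition 3.2 (Inversion kernel).** The *inversion kernel* of $\tau$ is $\zeta_x=\mathrm{Unif}(G_x\tau(x))$. This is the translate of the Haar probability measure of the compact group $G_x$, so it is the unique probability measure on $G_x\tau(x)$ that is invariant under left multiplication by $G_x$.

Like Lawrence et al., we take an inversion kernel as given. For proper actions the stabilizers are compact, and universally measurable choices of $\gamma$ and $\zeta$ exist (Kallenberg, 2011; 2017; see Chiu and Bloem-Reddy, 2023, Proposition 1). To accommodate these, one equips $\mathcal X$ with its universally measurable sets and completes the probability space. Appendix B shows that this does not change which conditional distributions are equivariant.

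**Theorem 3.3.** *Let $\zeta$ be any inversion kernel or, more generally, any equivariant kernel from $\mathcal X$ to $G$. Then $\mathbb P(Y|X)$ is equivariant if and only if*

$$Y\overset{a.s.}{=}f(X,\tilde g,\epsilon),\tag{2}$$

*where $\tilde g|X\sim\zeta_X$, the noise $\epsilon\sim\mathrm{Unif}(0,1)$ is independent of $(X,\tilde g)$, and $f:\mathcal X\times G\times(0,1)\to\mathcal Y$ is a measurable function with*

$$f(hx,hg,u)=hf(x,g,u)\qquad\text{for all }h,x,g,u.\tag{3}$$

For inversion kernels, this is Theorem 3.4 of Lawrence et al. (2025). We prove it in Appendix A.1. Their Theorem A.1 follows from it (Appendix A.2).

**Corollary 3.4 (Randomized canonicalization).** *Let $\zeta$ be an inversion kernel. Then $\mathbb P(Y|X)$ is equivariant if and only if $Y\overset{a.s.}{=}\tilde g\,\phi(\gamma(X),\epsilon)$ for some measurable $\phi$, with $\tilde g$ and $\epsilon$ as in Theorem 3.3.*

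## 4 Method: Quantiles relative to a group element

**Encoding the output.** Every standard Borel space is Borel isomorphic to a Borel subset of $\mathbb R$ (Kechris, 1995, Section 15.B). Applied to $\mathcal Y\times(0,1)$, this gives Borel maps

$$b:\mathcal Y\times(0,1)\to\mathbb R\ \text{ injective},\qquad p:\mathbb R\to\mathcal Y,\qquad p(b(y,v))=y.\tag{4}$$

Here $p$ is the first coordinate of $b^{-1}$, extended by a constant. Neither map has to respect the group action. With a fresh uniform variable $V$, we encode the output as

$$W=b(\tilde g^{-1}Y,V).$$

The factor $\tilde g^{-1}$ makes $W$ unchanged when $\tilde g$ and $Y$ are transformed together. The coordinate $V$ removes all atoms, so that $W$ can almost surely be recovered from its percentile.

**Decoding the noise.** We take $\epsilon$ to be the percentile of $W$ in its conditional law given $(X,\tilde g)$. The function $f$ reverses these steps: it takes the $\epsilon$-quantile, applies $p$, and acts by $\tilde g$.

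**Example 4.1.** For the magnet, $\mathcal X$ is a single point and $G=\mathcal Y=\{\pm1\}$. The variables $Y$ and $\tilde g$ are independent fair signs. Take $b(y,v)=yv$ and $p=\operatorname{sign}$, with $\operatorname{sign}(0)=1$. Then $W=\tilde gYV$ is uniform on $(-1,1)$, and the construction gives

$$\epsilon=\tfrac12(1+\tilde gYV),\qquad f(x,g,u)=g\operatorname{sign}(2u-1).$$

## 5 Related work

Bloem-Reddy and Teh (2020) represented equivariant conditional distributions by equivariant functions for compact groups, assuming an equivariant map from inputs to the group. Chiu and Bloem-Reddy (2023, Theorem 3) allowed nontrivial stabilizers by using Kallenberg's inversion kernel; see also Chiu et al. (2024). They observe that the conditional law of $\tilde g^{-1}Y$ is an invariant function of $(X,\tilde g)$. They then factor it through a measurable maximal invariant and deduce that $\tilde g^{-1}Y$ is independent of $(X,\tilde g)$ given $\gamma(X)$. Lawrence et al. (2025) apply conditional noise outsourcing (Kallenberg, 2021, Proposition 8.20) to this relation, which yields Corollary 3.4 and then their theorem.

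Our proof keeps the initial invariance observation and needs none of the later steps. The reason is that a quantile function is determined by its distribution, so it inherits the invariance with no choices to be made along orbits. Our proof of the easy converse is the same computation as that of Lawrence et al. They also deduce from their theorem, under their standing hypotheses, that other equivariant sources of randomness can replace the inversion kernel (their Proposition 5.1).

The individual tools are classical. Conditional probability integral transforms go back at least to Rosenblatt (1952). Using an extra uniform variable to handle atoms is the idea behind the distributional transform (Brockwell, 2007; Rüschendorf, 2009). We place that variable inside the Borel encoding, so only continuous distribution functions occur. Borel encodings and quantiles also underlie the textbook proof of noise outsourcing, which passes through a kernel representation lemma and the transfer theorem (Kallenberg, 2021).

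Undoing a pose, applying an unconstrained map and restoring the pose is the canonicalization pattern of Kaba et al. (2023). Cornish (2024) developed it for Markov kernels with a random equivariant pose. Wang et al. (2026, Proposition 1) characterize equivariant kernels in this form when a deterministic equivariant frame exists. These last two works concern identities between kernels, whereas (2) is an almost sure identity for a prescribed $Y$.

## 6 Conclusion

The representation theorem for equivariant conditional distributions follows from one application of the probability integral transform to a suitably encoded output. The only property of the inversion kernel that matters is its equivariance. As in the original theorem, $f$ is only guaranteed to be measurable, and we make no claim about its continuity or the cost of learning it.

## A Proofs

### A.1 Proof of Theorem 3.3

We first prove the two standard facts that we need.

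**Inversion kernels are equivariant.** The coset $T_x=G_x\tau(x)$ equals $\{g:g\gamma(x)=x\}$. Since $\gamma(hx)=\gamma(x)$, we have $T_{hx}=hT_x$. Thus $h\cdot\zeta_x$ is a probability measure on $T_{hx}$ that is invariant under $hG_xh^{-1}=G_{hx}$, and so it equals $\zeta_{hx}$.

**The probability integral transform.** *If $W$ has a continuous distribution function $F$ with quantile function $q$, then $F(W)\sim\mathrm{Unif}(0,1)$ and $q(F(W))=W$ almost surely.*

Indeed, (1) and continuity give $\mathbb P(F(W)<u)=\mathbb P(W<q(u))=F(q(u))=u$. Also $q(F(W))\le W$ by (1). If this inequality is strict, a rational $r$ between the two sides has $F(W)\le F(r)\le F(W)$. The uniform variable $F(W)$ then lies in the countable set $F(\mathbb Q)$, which happens with probability zero.

**Proof of the theorem.** ($\Rightarrow$) Let $K$ be an equivariant version of $\mathbb P(Y|X)$, and take $b$ and $p$ from (4). Define the distribution function

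$$F_{x,g}(t)=(K_x\otimes\mathrm{Leb})\{(y,v):b(g^{-1}y,v)\le t\}.$$

It is continuous, because the value of $b(g^{-1}y,v)$ determines $v$ and $\mathrm{Leb}$ has no atoms. Let $q_{x,g}$ be its quantile function, and set

$$f(x,g,u)=g\,p\big(q_{x,g}(u)\big).$$

By Fubini's theorem for kernels, $F_{x,g}(t)$ is measurable in $(x,g,t)$. Hence $q_{x,g}(u)$ is measurable in $(x,g,u)$ by (1), and so is $f$.

The function $F_{x,g}$ depends on $(x,g)$ only through the measure $g^{-1}\cdot K_x$, and $(hg)^{-1}\cdot K_{hx}=g^{-1}\cdot K_x$. Therefore $q_{hx,hg}=q_{x,g}$, which gives (3).

Now draw $(\tilde g,V)$ from $\zeta_X\otimes\mathrm{Leb}$ given $(X,Y)$, so that $(X,\tilde g,Y,V)$ has law $P_X(dx)\,\zeta_x(dg)\,K_x(dy)\,dv$. Put

$$W=b(\tilde g^{-1}Y,V),\qquad \epsilon=F_{X,\tilde g}(W).$$

Given $(X,\tilde g)=(x,g)$, the variable $W$ has the continuous distribution function $F_{x,g}$. Under this conditional law, $\epsilon$ is therefore uniform and $q_{x,g}(\epsilon)=W$ almost surely. Since this holds for every $(x,g)$, the noise $\epsilon$ is uniform and independent of $(X,\tilde g)$, and

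$$f(X,\tilde g,\epsilon)\overset{a.s.}{=}\tilde g\,p(W)=\tilde g\,\tilde g^{-1}Y=Y.$$

($\Leftarrow$) By (2) and the independence of $\epsilon$, the kernel

$$K_x(B)=\int_G\int_0^1\mathbf 1_B\big(f(x,g,u)\big)\,du\,\zeta_x(dg)$$

is a version of $\mathbb P(Y|X)$. Using $\zeta_{hx}=h\cdot\zeta_x$ and then (3),

$$K_{hx}(B)=\int_G\int_0^1\mathbf 1_B\big(f(hx,hg,u)\big)\,du\,\zeta_x(dg)=K_x(h^{-1}B).\qquad\blacksquare$$

### A.2 Proof of Corollary 3.4

Given (2) and (3), put $\phi(x,u)=f(x,e,u)$, where $e$ is the identity. Since $\tilde g^{-1}X=\gamma(X)$ almost surely, (3) gives $f(X,\tilde g,\epsilon)=\tilde g\,\phi(\gamma(X),\epsilon)$ almost surely. Conversely, for any measurable $\phi$, the function $f(x,g,u)=g\,\phi(\gamma(x),u)$ is measurable and satisfies (3). Both directions now follow from Theorem 3.3. $\blacksquare$

## B Borel and universally measurable versions

This appendix is not used in the proofs above. It shows that, for proper actions, requiring the equivariant version of $\mathbb P(Y|X)$ to be Borel gives the same theorem.

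In the forward direction, our $f$ does not depend on $\zeta$, and it is Borel whenever $K$ is. In the converse direction, a universally measurable $\zeta$ gives a universally measurable equivariant version $K$. We can replace it by a Borel one using stochastic symmetrisation (Cornish, 2024).

Take $w$ from the definition of properness, and use it in the standard way to normalize Haar measure: let $\eta_x$ be the law of $a^{-1}$, where $a$ has $\lambda$-density proportional to $w(ax)$. This is a Borel kernel. It is equivariant because right translation multiplies $\lambda$ by a constant, which cancels on normalizing.

Let $\nu$ be the image of $P_X(dx)\,\eta_x(dg)$ under $(x,g)\mapsto g^{-1}x$. Since $\mathcal Y$ is standard Borel, $K$ agrees $\nu$-almost everywhere with a Borel kernel $K^\circ$. The kernel

$$K'_x=\int_G g\cdot K^\circ_{g^{-1}x}\ \eta_x(dg)$$

is Borel, and it is equivariant because $\eta$ is. For $P_X$-almost every $x$, the integrand equals $g\cdot K_{g^{-1}x}=K_x$ for $\eta_x$-almost every $g$. Hence $K'$ is a Borel equivariant version of $\mathbb P(Y|X)$.
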